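# Causal Discovery under Arbitrary Hidden Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedastic noise models are motivated by data pooled from different sources, instruments and times. Their identifiability theory does not cover such data, because it requires each noise variance to be a fixed function of the observed parents. We remove this requirement. The Gaussian noise variances may be arbitrary unobserved random variables that depend on each other, on earlier variables and on hidden confounders. They are subject only to a positive lower bound, which may vary with the parents. We determine all causal functions that can be reversed in this setting: they are the affine functions and the bounded ratios of quadratic polynomials. A directed acyclic graph (DAG) with no edge of these types is identifiable, without smoothness, moment or faithfulness assumptions. For constant lower bounds, we give a necessary and sufficient condition and a procedure that recovers a causal order even from adversarially chosen variances. The main proof extends the density to an entire function on $\mathbb C^2$ and bounds the degree of the causal function by comparing growth rates.

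## Introduction

Observational data determine a causal DAG only under assumptions on the structural equation model (SEM). Additive noise models assume that the noise of a variable has the same distribution in every observation (Hoyer et al. 2008; Peters et al. 2014). Yin et al. (2024) point out that this fails when observations are collected under different conditions. They study the heteroscedastic noise model (HNM)

$$X_n=f_n(X_{\pi_n})+\sigma_n(X_{\pi_n})E_n,\qquad n=1,\dots,N,\tag{1}$$

where $X_{\pi_n}$ are the parents of $X_n$ and the $E_n$ are independent standard Gaussians. Their identifiability theorem asks for nonlinear $f_n$ and piecewise $\sigma_n$.

Eq. (1) captures only part of that motivation. Two observations with equal parent values must have equal variances, even if they come from different laboratories. An unrecorded source is a hidden common cause of all the variances. It makes the noises dependent and the conditional distributions non-Gaussian, and it generally destroys the Markov property. The usual proofs, which differentiate a log-density with finitely many unknown univariate functions, then have nothing to start from. We show that the DAG is identifiable nevertheless.

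**Main Contributions:** 1) We classify the reversible causal functions under hidden variances (Theorem 1). The list is the same as when nothing is hidden. 2) We prove that the DAG and its causal functions are identifiable whenever no edge is on this list (Theorem 2). We also give an exact condition for constant lower bounds (Theorem 3), and versions for non-Gaussian noise and for variances with no lower bound (Theorem 4). 3) We give a consistent procedure for the causal order when every entry of the data matrix has its own unknown variance (Theorem 5).

## Related works

Bhattacharyya (1943) found the bivariate densities whose conditionals are Gaussian in both directions; see also Gelman and Meng (1991). This family gives the non-identifiable bivariate Gaussian HNMs (Khemakhem et al. 2021; Immer et al. 2023). Yin et al. (2024) exclude it by their conditions and pass to DAGs. Chikahara (2026) uses conditions of the same kind to separate mean and variance graphs.

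For non-Gaussian noise, Immer et al. (2023), Strobl and Lasko (2023) and Xia et al. (2026) obtain identifiability when the distribution violates a differential equation. Lin et al. (2025) exploit symmetric noise, assuming that a certain integral of the unknown density is nonzero. In all of these works the noise scale is a function of the parents.

Dependent noises have been treated under other restrictions. Mesters et al. (2026) study linear SEMs under mean independence. Zou, Li, and Lin (2026) handle hidden confounding in linear and partially linear SEMs through auxiliary variables and a rank condition. Table 1 summarizes the settings.

| Work | # var. | Causal function | Noise scale | Main condition |
|---|---|---|---|---|
| Khemakhem et al. | 2 | Nonlinear | Function of parent | Not a Bhattacharyya density |
| Yin et al.; Chikahara | Any | Nonlinear | Function of parents | Piecewise scale |
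| Strobl and Lasko; Xia et al. | Any | Nonlinear | Function of parents | A differential equation fails |
| Lin et al. | Any | Nonlinear | Function of parents | An integral is nonzero |
| Zou et al. | Any | (Partially) linear | May involve hidden variables | Auxiliary variables, full rank |
| This paper | Any | Measurable | Hidden, arbitrary above a floor | Explicit, on $f$ alone |

*Table 1: Identifiability results for heteroscedastic SEMs.*

Our proofs use the cross theorem of Siciak and Zahariuta (see Jarnicki and Pflug 2011). They also use Lelong's principle that a growth bound spreads from a non-polar set of parameters (see Lelong and Gruman 1986). Ablowitz, Halburd, and Herbst (2000) used Nevanlinna theory to bound degrees in difference equations, which is similar in spirit to our degree bound. Removing sinks one at a time is standard (Peters et al. 2014).

## Background and formulation

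### Preliminaries

**Scale mixtures:** A *scale mixture centered at $c$* is the law of $c+SE$, where $S>0$ is random and $E\sim\mathcal N(0,1)$ is independent of $S$. It is *floored* if $S$ is bounded below by a positive constant. Its density has the form

$$h(y)=\int_{(0,\infty)}e^{-t(y-c)^2}\mu(dt),\tag{2}$$

and it is floored exactly when $\mu$ has bounded support.

**Gaussian parts:** A law on $\mathbb R$ has a *Gaussian part of size $s>0$* if it is the convolution of some law with $\mathcal N(0,s^2)$. Every floored scale mixture has a Gaussian part.

All functions are measurable. Statements about causal functions and conditional laws are meant almost everywhere.

### Problem statement

**Definition 1.** (Free-variance model) The vector $X=(X_1,\dots,X_N)$ follows a free-variance model (FVM) with DAG $\mathcal G$ if, after numbering the variables in some topological order,

$$X_n=f_n(X_{\pi_n})+S_nE_n,\qquad S_n\ge s_n(X_{\pi_n})>0,\tag{3}$$

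where $E_n\sim\mathcal N(0,1)$ is independent of $(S_n,X_1,\dots,X_{n-1})$. The functions $s_n$ are the *floors*.

**Advantages of FVM:** Every HNM is an FVM. So is the model with $S_n=\sigma_n(X_{\pi_n},U)$, where $U$ is any hidden variable independent of $(E_1,\dots,E_N)$, provided $\inf_u\sigma_n(x,u)>0$ for each $x$. This proviso is automatic for finitely many unlabelled sources. The floors are unknown and may have infimum zero. The variances may be heavy-tailed and may depend on non-parents.

**Our goal is to find the causal functions that are identifiable whatever the variances do.**

### Identifiable FVM

**Definition 2.** (Exceptional functions) A function on $\mathbb R$ is *exceptional* if it is affine, or if it equals $P/Q$, where $P$ is a polynomial of degree at most two and $Q$ is a strictly positive quadratic polynomial. An edge $k\to n$ is *exceptional* (or *affine*) if $x_k\mapsto f_n(x_{\pi_n})$ is so for almost every value of the other parents. An edge is *active* unless this map is constant for almost every such value.

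For example, $x^2$, $x^3$, $\sin x$, $\tanh x$, $e^x$ and $\max(x,0)$ are not exceptional. The first theorem assumes nothing about the marginal distributions.

**Theorem 1.** (Reversible functions) *Let $X,Y$ be real random variables. Suppose that the law of $X$ given $Y=y$ has a Gaussian part, whose size may depend on $y$.*

*(a) If the law of $Y$ given $X=x$ is a floored scale mixture centered at $f(x)$, then $f$ is exceptional.*

*(b) If that law is only symmetric about $f(x)$ and has a Gaussian part, then $f$ is a rational function of degree at most four.*

*(c) If, in (a), the Gaussian part of $X$ given $Y=y$ has a size independent of $y$, then $f$ is affine.*

*Conversely, every exceptional $f$ equals $\mathbb E[Y\mid X=\cdot\,]$ for a law whose conditionals are Gaussian in both directions.*

The backward model in Theorem 1 need not have symmetric noise. It only needs some Gaussian noise of its own.

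**Theorem 2.** (Identifiability) *Let $X$ follow an FVM whose DAG $\mathcal G$ has no exceptional edge. Then every FVM with the same distribution has the same functions $f_1,\dots,f_N$, and its active edges are exactly the edges of $\mathcal G$.*

The competing FVM is unrestricted. It may have exceptional edges, and parents that affect only the variances.

**Theorem 3.** (Exact condition for constant floors) *Fix $\mathcal G$ and functions $f=(f_1,\dots,f_N)$ for which all edges are active. Among FVMs with constant floors, the following are equivalent.*

*(i) Whenever a model has DAG $\mathcal G$ and functions $f$, every model with the same distribution has functions $f$.*

*(ii) For every affine edge $k\to n$, there is a longer directed path from $k$ to $n$.*

**Comparison with identifiable HNM:** Theorem 2 needs no piecewise condition, even for Eq. (1). The networks of Yin et al. (2024) have bounded means and scales above a positive constant. A bounded affine function is constant, so none of their active edges is affine. By Theorem 3, the means and active edges of every such network are identifiable among all FVMs with constant floors.

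Either of the two remaining noise assumptions can be relaxed if a condition is placed on both models. Call $x_0$ a *breakpoint* of a function if, on the two sides of $x_0$, it coincides with two different functions that are analytic near $x_0$.

**Theorem 4.** (Other noise classes) *Two models with the same distribution have the same DAG and causal functions if both belong to class (A), or both belong to class (B).*

*(A) Hidden noise shapes. Here $X_n=f_n(X_{\pi_n})+R_n+s_n(X_{\pi_n})E_n$ with $s_n>0$. The law of $R_n$ given $X_1,\dots,X_{n-1}$ is any law symmetric about zero, and $E_n\sim\mathcal N(0,1)$ is independent of $(R_n,X_1,\dots,X_{n-1})$. For each edge $k\to n$, the map $x_k\mapsto f_n$ is not rational of degree at most four.*

*(B) No floors. Here Definition 1 holds with only $S_n>0$ required. For each edge $k\to n$, the map $x_k\mapsto f_n$ has at least three breakpoints.*

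*The edge conditions need hold only on a set of values of the other parents that has positive measure.*

Class (B) allows Student, Laplace and stochastic volatility noise with spline or ReLU causal functions. Theorems 1–4 are proved in Appendices B–D.

## Order learning algorithm

With $M$ observations there are $MN$ unknown variances, so they cannot be estimated consistently, as in the problem of Neyman and Scott (1948). The following procedure avoids estimating them. It uses only a known lower bound $s>0$.

For $k\in K\subseteq\{1,\dots,N\}$, let $\mathcal C_{K,k}$ be the set of laws on $\mathbb R^K$ obtained by adding independent $\mathcal N(0,s^2)$ noise to coordinate $k$ of an arbitrary random vector. Let $d$ be the bounded Lipschitz metric, and let $\hat P_K$ be the empirical law of the coordinates in $K$.

**Algorithm 1.** Start with $K=\{1,\dots,N\}$ and an empty list. Choose $k\in K$ minimizing $d(\hat P_K,\mathcal C_{K,k})$, put it at the front of the list, and remove it from $K$. Repeat until $K$ is empty.

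**Convergence analysis:** Fix $\mathcal G$, a topological order, and continuous $f$ satisfying Theorem 3(ii). Let $\mathcal P$ be the set of laws of all FVMs with these ingredients and $s\le S_n\le\bar s$, where $\bar s<\infty$.

**Theorem 5.** (Consistency) *Suppose that the law of each observation, given all earlier observations, lies in $\mathcal P$. Then almost surely Algorithm 1 returns a topological order of $\mathcal G$ for all large $M$.*

The variances may therefore be chosen by an adversary who has seen the earlier data.

## Examples

Two examples show that the noise assumptions of Theorem 1 cannot simply be dropped.

**Without floors, $e^x/2$ is reversible.** Let the density be proportional to $H^{-2}$, where

$$H=e^x+(1+y^2)e^{-x}-y=e^{-x}\big(y-\tfrac12e^x\big)^2+\tfrac34e^x+e^{-x}.$$

This choice is modelled on the invariants of Suris (1989). The second expression shows that $H^{-2}$ is integrable and that $Y$ given $X=x$ is a Student law centered at $e^x/2$.

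For the other direction, write $H=2\rho(\cosh u-\beta)$ with $\rho=\sqrt{1+y^2}$, $u=x-\log\rho$ and $\beta=y/(2\rho)$. The zeros $\pm i\lambda_j$ of $\cosh u-\beta$ are purely imaginary. By Hadamard's theorem, $(\cosh u-\beta)^{-2}$ is proportional to

$$\prod_j(1+u^2/\lambda_j^2)^{-2}=\mathbb E\exp\Big(-u^2\sum_j\Gamma_j/\lambda_j^2\Big),$$

where the $\Gamma_j$ are independent Gamma variables of shape two. So $X$ given $Y$ is also a scale mixture.

**Without Gaussian parts, every smooth function is reversible.** Let $f\in C^2[-1,1]$. For large $L$, the set $\{|x|\le1,\ |y-f(x)|\le L(1-x^2)\}$ is convex. The uniform law on it has symmetric conditionals in both directions, and $Y$ given $X=x$ is centered at $f(x)$.

## Conclusion

Identifying a nonlinear causal graph does not require a correct model of the noise variances. Above a floor, they may be hidden, confounded and different in every observation, and no new causal function becomes reversible.

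## Appendix A. Tools from complex analysis

In estimates, $c$ and $C$ are positive constants that may change from line to line.

**(F1) Gaussian parts.** A probability density $h$ with a Gaussian part of size $s$ is positive on $\mathbb R$ and extends to an entire function with

$$|h(z)|\le(2\pi s^2)^{-1/2}e^{(\operatorname{Im}z)^2/(2s^2)}.$$

This is immediate from the convolution formula.

**(F2) Cross theorem** (Jarnicki and Pflug 2011, Chapter 5). Let $D_1,D_2\subseteq\mathbb C$ be domains. Let $A\subseteq D_1\cap\mathbb R$ and $B\subseteq D_2\cap\mathbb R$ be nonempty measurable sets that have Lebesgue density one at each of their points. Suppose $h$ is defined on $(A\times D_2)\cup(D_1\times B)$, with $h(x,\cdot)$ holomorphic for $x\in A$ and $h(\cdot,y)$ holomorphic for $y\in B$. Then $h$ extends holomorphically to the open set $\{\omega_A(x)+\omega_B(y)<1\}$, where $\omega_A,\omega_B$ are the regularized relative extremal functions.

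We use two standard properties of this set. It contains $\{x\}\times D_2$ for every density point $x\in D_1$ of $A$. If $D_1=\mathbb C$, it is all of $\mathbb C\times D_2$.

**(F3) Two constants.** Let $B\subseteq[-1,1]$ have length at least $\lambda>0$, and let $R\ge3$. If $h$ is holomorphic with $|h|\le M_1$ on $|z|\le R$, and $|h|\le M_0$ on $B$, then

$$|h|\le M_0^\theta M_1^{1-\theta}\ \text{ on }|z|\le1,\qquad \theta=\theta(\lambda,R)=\frac{\log\big((R^2-1)/(2R)\big)}{\log(4eR/\lambda)}.$$

To see this, average the Green function of the disc over poles in $B$. The average is continuous, harmonic off $\bar B$ and zero on $|z|=R$. It is at most the denominator of $\theta$ everywhere and at least the numerator on the unit disc. The maximum principle gives the claim. Note that $\theta\to1$ as $R\to\infty$.

**(F4) Degree** (Hayman 1964). Let $f=b/a$, where $a,b$ are entire with no common zero, and put

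$$T(r)=\frac1{2\pi}\int_0^{2\pi}\log\max(|a|,|b|)(re^{i\phi})\,d\phi .$$

This is the Nevanlinna characteristic of $f$ up to a bounded term. The ratio $T(r)/\log r$ tends to $\deg f$ if $f$ is rational, and to $\infty$ otherwise.

## Appendix B. Identifiable bivariate FVM

We prove Theorem 1. Steps 1–3 use only the hypotheses of (b), which follow from those of (a). By (F1), both marginals have densities $p_X,p_Y$ that are positive almost everywhere.

**Step 1: the density is entire and has order at most two in $x$.** The functions $p_1=p_X(x)p(y\mid x)$ and $p_2=p_Y(y)p(x\mid y)$ agree almost everywhere. The maps $x\mapsto p_1(x,\cdot)$ and $y\mapsto p_2(\cdot,y)$ are measurable into the separable space of entire functions. By Lusin's theorem, they are continuous on sets $A\subseteq\mathbb R$ and $B\subseteq[-1,1]$ of positive length. By (F1), we may shrink $B$ so that

$$|p_2(x,y)|\le Ce^{C|x|^2}\qquad(x\in\mathbb C,\ y\in B).\tag{4}$$

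Discard the points of $A$ and $B$ that are not density points. Continuity then gives $p_1=p_2$ on all of $A\times B$.

By (F2), there is an entire function $F$ on $\mathbb C^2$ that equals $p_1$ on $A\times\mathbb C$ and $p_2$ on $\mathbb C\times B$. For almost every $y$, the entire functions $F(\cdot,y)$ and $p_2(\cdot,y)$ agree almost everywhere on $A$, so they are equal. Likewise $F(x,\cdot)=p_1(x,\cdot)$ for almost every $x$. Call a real $x$ or $y$ *regular* if this equality and the hypotheses hold there and the marginal density is positive and finite.

Write $F=\sum_jd_j(y)x^j$. Cauchy's estimate on $|x|=\sqrt j$ and Eq. (4) give $|d_j|\le C^{j+1}j^{-j/2}$ on $B$. On any disc $|y|\le R$, the $d_j$ are bounded uniformly in $j$. By (F3), $|d_j|\le C_R^{j+1}j^{-\theta j/2}$ on the unit disc. A power series with such coefficients has order at most $2/\theta$. Letting $R\to\infty$ gives

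$$\log V(r)\le r^{2+o(1)},\qquad\text{where } V(r)=\max_{|x|\le r,\ |y|\le1}|F(x,y)|.\tag{5}$$

**Step 2: $f$ is meromorphic on $\mathbb C$.** Let $D$ be the set of $x\in\mathbb C$ for which $F(x,\cdot)$ is not constant. It contains the regular points and has a discrete complement, so it is a domain.

We recall the local structure of an analytic subset of $D\times\mathbb C$ whose fibres over $D$ are discrete. It has at most countably many isolated points, and the remaining points form a closed set. Near a remaining point $(x_0,z_0)$, the set is the zero set of a monic polynomial in $z$ with coefficients holomorphic in $x$. This polynomial has $z_0$ as its only root at $x_0$ and has simple roots for nearby $x\ne x_0$.

First consider the periods:

$$W=\{(x,z)\in D\times\mathbb C:\ z\neq0,\ F(x,y+z)=F(x,y)\text{ for all }y\}.$$

Points of $W$ cannot converge to $(x_0,0)$ with $x_0\in D$, since difference quotients would give $\partial_yF(x_0,\cdot)\equiv0$. So $W$ is analytic in $D\times\mathbb C$, with discrete fibres. Let $W'$ be its set of non-isolated points, and put

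$$u(x)=\max\{-\log|z|:(x,z)\in W'\},\qquad\max\emptyset=-\infty .$$

This function is upper semicontinuous because $W'$ is closed. Suppose $u(x_0)$ is finite and attained at $z_0$. The mean of $-\log|z|$ over the roots of the local polynomial is harmonic in $x$, is at most $u$, and equals $u$ at $x_0$. Hence $u$ is subharmonic or identically $-\infty$.

For regular $x$, the function $F(x,\cdot)$ has no period. A real period contradicts integrability. A non-real period makes it bounded by (F1), hence constant. Thus $u=-\infty$ on a set of positive length. Such a set is not polar, so $u\equiv-\infty$, and $W$ is countable.

Next consider the centers of symmetry:

$$Z=\{(x,z)\in D\times\mathbb C:\ F(x,z+y)=F(x,z-y)\text{ for all }y\}.$$

This set is analytic, and its fibres are discrete because $\partial_yF=0$ on $Z$. Two centers over the same $x$ give a period, so only countably many fibres have more than one point. By the local structure, the non-isolated points of $Z$ form the graph of a holomorphic function on an open set $\Omega\subseteq D$. This graph contains $(x,f(x))$ for all but countably many regular $x$. We discard those $x$ and call the holomorphic function $f$.

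The graph is closed, so $|f|\to\infty$ at $D\cap\partial\Omega$. Put $f=\infty$ on $D\setminus\Omega$. Radó's theorem states that a continuous function that is holomorphic off its zero set is holomorphic. Applied locally to $1/f$, it shows that $f$ is meromorphic on $D$.

Finally let $x_0\notin D$, and write $\partial_yF=(x-x_0)^lF_1$ with $F_1(x_0,\cdot)\not\equiv0$. Every finite cluster value of $f$ at $x_0$ is a zero of $F_1(x_0,\cdot)$. So some $z$ is not a cluster value, and $1/(f-z)$ is bounded near $x_0$. Thus $f$ is meromorphic on $\mathbb C$, and $F(x,2f(x)-y)=F(x,y)$ away from its poles.

**Step 3: growth in $y$ forces growth in $x$.** We may assume that $f$ is not constant. Translate $X$ so that $0$ is regular; Eq. (5) is unaffected. Write $f=b/a$ as in (F4). For every $(x,w)\in\mathbb C^2$, the equation

$$a(x)y^2-2b(x)y=w\tag{6}$$

has one or two roots, and two distinct roots have sum $2f(x)$. So $\Phi(x,w)=F(x,y)$ does not depend on the root chosen. Where $b^2+aw\ne0$, a root can locally be chosen holomorphically. Near a zero of $b^2+aw$ we have $a\ne0$, so the roots stay bounded. By Riemann's extension theorem, $\Phi$ is entire. Write $\Phi=\sum_jc_j(x)w^j$.

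If $|w|\le\max(|a(x)|,|b(x)|)$, then Eq. (6) has a root with $|y|\le1$. This is clear when $a=0$. When $a\ne0$, suppose both roots have modulus greater than one. Then $y_1y_2=-w/a$ gives $|a|<|w|$, and $1/y_1+1/y_2=-2b/w$ gives $|b|<|w|$, a contradiction. Cauchy's estimate in $w$ therefore gives

$$|c_j(x)|\,\max(|a(x)|,|b(x)|)^j\le V(|x|).\tag{7}$$

Take logarithms and average over $|x|=r$. Since $\log|c_j|$ is subharmonic, we obtain $|c_j(0)|\le V(r)e^{-jT(r)}$. Hence $|\Phi(0,w)|\le2V(r)$ for $|w|\le e^{T(r)}/2$. By Eqs. (5) and (6), for large $r$,

$$\log\max_{|y|\le c\,e^{T(r)/2}}|F(0,y)|\le r^{2+o(1)}.\tag{8}$$

The function $F(0,\cdot)$ is nonconstant and bounded on $\mathbb R$. By the Phragmén–Lindelöf principle, it is not of exponential type zero. Since $T$ is continuous and unbounded, the left side of Eq. (8) is at least $c\,e^{T(r)/2}$ along a sequence $r\to\infty$. By (F4), $f$ is rational of degree at most four. This proves (b).

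**Step 4: for scale mixtures, the degree is at most two and no pole is real.** Assume the hypotheses of (a). For regular $x$,

$$F(x,y)=\int e^{-t(y-f(x))^2}\mu_x(dt),\qquad p_X(x)=\int\sqrt{\pi/t}\;\mu_x(dt),\tag{9}$$

where $\mu_x$ has bounded support. Choose $t_0>0$ with $\mu_0([t_0,\infty))>0$. Then $F(0,f(0)+i\eta)\ge c\,e^{t_0\eta^2}$ for real $\eta$. Now Eq. (8) gives $e^{T(r)}\le r^{2+o(1)}$, so $\deg f\le2$.

Suppose $x_0$ is a real pole. For a regular $y_0$, (F1) gives $F(x_0,y_0)>0$. For regular $x$, the function $F(x,\cdot)$ decreases with the distance from $f(x)$. Hence, near $x_0$,

$$p_X(x)\ge2|f(x)-y_0|\,F(x,y_0)\ge c/|x-x_0|.$$

This contradicts the integrability of $p_X$. Since $f$ is real on $\mathbb R$, its poles come in conjugate pairs. So $f$ is exceptional or is a polynomial of degree exactly two.

**Step 5: quadratic polynomials are impossible.** Suppose $f$ is such a polynomial, and take $a=1$ and $b=f$. Put $m_j=(-1)^jj!\,c_j$. Since $w=(y-f)^2-f^2$, Eq. (9) gives, for regular $x$,

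$$m_j(x)=\int t^je^{-tf(x)^2}\mu_x(dt).$$

In particular $m_j(0)\ge c\,t_0^j$.

Let $\theta=\theta(1/4,3)$. Choose $\alpha<1/2$ with $2\alpha(1+\theta)>1$, and put $R=j^\alpha$. By Eq. (5), $\log V(3R)\le j$ for large $j$. Also $|f|\ge cR^2$ on $|x|=3R$. So Eq. (7) and the maximum principle give

$$\log|m_j(x)|\le(1-2\alpha)\,j\log j+Cj\qquad(|x|\le3R).$$

For large $j$, the regular $x\in[R/2,R]$ with $p_X(x)\le1$ form a set of length at least $R/4$. On this set, the second formula in Eq. (9) gives

$$0\le m_j(x)\le\sup_{t>0}t^{j+1/2}e^{-tf(x)^2}\le\big(Cj/R^4\big)^{j+1/2},$$

so $\log|m_j(x)|\le(1-4\alpha)j\log j+Cj$. Applying (F3) to $z\mapsto m_j(Rz)$ yields

$$\log m_j(0)\le\big(1-2\alpha(1+\theta)\big)\,j\log j+Cj.$$

The coefficient of $j\log j$ is negative, which contradicts $m_j(0)\ge c\,t_0^j$. This proves (a).

**Step 6: constant size.** Under (c), (F1) gives $|F(x,y)|\le Cp_Y(y)e^{C(\operatorname{Im}x)^2}$ for regular $y$. So $\varphi_\xi(x)=\int F(x,y)e^{i\xi y}dy$ is entire for each real $\xi$. Symmetry gives $\varphi_\xi=e^{2i\xi f}\varphi_{-\xi}$ at regular points, hence everywhere off the poles of $f$. For small $\xi\ne0$ we have $\varphi_{-\xi}(0)\neq0$, so $e^{2i\xi f}$ is meromorphic on $\mathbb C$. A pole of $f$ would be an essential singularity of this function. Thus $f$ has no pole, and by (a) it is affine.

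**Step 7: the converse.** Write $f=P/Q$, with $Q=1$ if $f$ is affine. Choose $\lambda$ with $P^2/Q\le(\lambda-1)(1+x^2)$, and take the Bhattacharyya density

$$p(x,y)\propto\exp\{-Q(x)y^2+2P(x)y-\lambda(1+x^2)\}.$$

The exponent is quadratic in each variable and is at most $-Q(x)(y-f(x))^2-x^2$. So $p$ is integrable, both conditionals are Gaussian, and $\mathbb E[Y\mid X=x]=f(x)$. ∎

## Appendix C. Identifiable multivariate FVM

Marginalizing a variable can destroy a floor that depends on it. The next lemma shows that this does not happen in the case we need.

**Lemma 1.** *Suppose that $X$ given $Y=y$ is a floored scale mixture centered at $g(y)$. Suppose that $Y$ given $X=x$ is symmetric about a constant and has a Gaussian part of constant size. Then $g$ is constant, and $X$ is a floored scale mixture centered at $g$.*

*Proof.* By Theorem 1(c), with the variables exchanged, $g$ is affine. The joint law is invariant under a reflection of $y$, so $g$ is invariant too. Hence $g$ is constant, say $g=0$.

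Let $F$ be the entire density from Step 1. For regular $y$, we have $F(x,y)=\int e^{-tx^2}\nu_y(dt)$ with $\nu_y$ of bounded support. Define

$$L(y,\zeta)=\int_{\mathbb R}|x|e^{-\zeta x^2}F(x,y)\,dx\qquad(y\in\mathbb C,\ \zeta>0).$$

This is entire in $y$, because $|F(x,y)|\le Cp_X(x)e^{C(\operatorname{Im}y)^2}$ for regular $x$. For regular $y$, it is a Stieltjes transform:

$$L(y,\zeta)=\int\frac{\nu_y(dt)}{\zeta+t}.\tag{10}$$

Choose $\tau$ such that $\nu_y$ is supported in $[0,\tau]$ for all $y$ in a set $A$ of regular points of positive length. Keep only the density points of $A$. For $y\in A$, Eq. (10) is holomorphic in $\zeta$ on $D_2=\mathbb C\setminus[-\tau,0]$. By (F2) with $B=(0,\infty)$, the function $L$ extends holomorphically to $\mathbb C\times D_2$.

Thus, for every regular $y$, the transform in Eq. (10) continues holomorphically across $(-\infty,-\tau)$. Stieltjes inversion gives $\nu_y((\tau,\infty))=0$. Integrating over $y$ shows that $p_X$ has the form of Eq. (2), with $\mu$ supported in $[0,\tau]$. ∎

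The law of an FVM is equivalent to Lebesgue measure, so its null sets are the usual ones. Write $[n]=\{1,\dots,n\}$.

**Lemma 2.** *Let $\mathcal M$ and $\mathcal M'$ be FVMs with the same law. Number the variables in the order of $\mathcal M$, and let $k$ be last in the order of $\mathcal M'$. If $k$ has children in $\mathcal M$, then the edge to the last of them is exceptional. If it has none, then $f'_k=f_k$.*

*Proof.* For $n\ge k$, consider the following statement.

$(\mathrm P_n)$: The function $f'_k$ depends only on $X_{[n]\setminus\{k\}}$. Given these variables, $X_k$ is a floored scale mixture centered at $f'_k$.

The model $\mathcal M'$ gives $(\mathrm P_N)$. Suppose $(\mathrm P_n)$ holds with $n>k$, and condition on $X_{[n-1]\setminus\{k\}}=z$. For almost every $z$, the pair $(X_k,X_n)$ has floored scale mixtures as conditionals in both directions, centered at $f_n$ and $f'_k$.

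If $k\in\pi_n$, then Theorem 1(a) shows that $k\to n$ is exceptional. If $k\notin\pi_n$, then $f_n$ and $s_n$ are determined by $z$, and Lemma 1 gives $(\mathrm P_{n-1})$.

Descending from $n=N$, we either meet the last child of $k$ or reach $(\mathrm P_k)$. In the second case, $X_k$ given $X_{[k-1]}$ is symmetric about both $f'_k$ and $f_k$, so these are equal. ∎

*Proof of Theorem 2.* Use induction on $N$. By Lemma 2, the last variable $k$ of the competing model has no child in $\mathcal G$, and $f'_k=f_k$. Delete $X_k$. It is a parent in neither model, and the independence in Definition 1 survives the deletion. So both models remain FVMs, and the induction gives $f'_n=f_n$ for all $n$. The functions determine the active edges. All edges of $\mathcal G$ are active, since constants are exceptional. ∎

**Lemma 3.** *Suppose the law of an FVM can be obtained by adding independent $\mathcal N(0,s^2)$ noise to coordinate $k$ of some random vector, where $s>0$. Then every edge $k\to n$ is affine.*

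*Proof.* The marginal law of $X_{[n]}$ has the same property. So $X_k$ given $X_{[n]\setminus\{k\}}$ has a Gaussian part of size $s$. Condition on $X_{[n-1]\setminus\{k\}}$ and apply Theorem 1(c) to $(X_k,X_n)$. ∎

*Proof of Theorem 3.* Assume (ii), and let $k$ be last in a competing model. Its floor is constant, so Lemma 3 shows that all edges out of $k$ in $\mathcal G$ are affine. No longer path leads from a node to its earliest child, so (ii) implies that $k$ has no child. Lemma 2 gives $f'_k=f_k$. Deleting a sink preserves (ii), and induction gives (i).

Conversely, suppose $k\to n$ is affine and has no longer path. Contracting this edge creates no cycle, so some topological order places $k$ immediately before $n$. Let $Z$ denote the variables before $k$. Then $f_n=\alpha(Z)+\beta(Z)X_k$, with $\beta\ne0$ on a set of positive measure.

Take $S_n^2=1+\beta(Z)^2$ and all other variances equal to one. Given $Z$, the pair $(X_k,X_n)$ is Gaussian, with

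$$\operatorname{Var}(X_n\mid Z)=1+2\beta^2\ge1,\qquad\operatorname{Var}(X_k\mid X_n,Z)=\frac{1+\beta^2}{1+2\beta^2}\ge\frac12 .$$

Exchanging $k$ and $n$ in the order therefore gives an FVM on a complete DAG, with constant floors and the same law. Its function $f'_k$ has slope $\beta/(1+2\beta^2)$ in $x_n$. So $f'_k\ne f_k$, and (i) fails. ∎

## Appendix D. Other noise classes

**Lemma 4.** *Suppose that $Y$ given $X$ and $X$ given $Y$ are scale mixtures, not necessarily floored, centered at $f(X)$ and $g(Y)$. Then $f$ has at most two breakpoints.*

*Proof.* The density in Eq. (2) is holomorphic on the two sectors $|\operatorname{Im}y|<|\operatorname{Re}y-c|$. It is also strictly monotone on each side of $c$.

At most one number can be the constant value of $g$ on an upper half-line, and at most one on a lower half-line. Suppose $x_0$ is a breakpoint different from these numbers, with analytic branches $f_1\neq f_2$. Choose $L$ with $|f_1|,|f_2|<L$ near $x_0$. For small $\delta$, there is a set $B\subseteq(L,\infty)$ of positive length on which $|g-x_0|>\delta$. Put

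$$I=(x_0-\delta,x_0+\delta),\qquad D_1=\{|x-x_0|<\delta\},\qquad D_2=\{|\operatorname{Im}y|<\operatorname{Re}y-L\}.$$

Then $p_1(x,\cdot)$ is holomorphic on $D_2$ for almost every $x\in I$, and $p_2(\cdot,y)$ is holomorphic on $D_1$ for almost every $y\in B$. Apply the Lusin argument of Step 1 to a sequence of compact sets that exhausts $I$ in measure. After shrinking $B$, this gives $p_1=p_2$ on $A\times B$, where $A$ has full measure in $I$.

By (F2), the density has an analytic version $F_+$ on $I\times(L,\infty)$. In the same way, it has an analytic version $F_-$ on $I\times(-\infty,-L)$. Fix $y>3L$. For $i=1,2$, symmetry gives

$$F_+(x,y)=F_-(x,2f_i(x)-y)$$

almost everywhere on one side of $x_0$, hence on all of $I$. Since $F_-(x,\cdot)$ is strictly monotone for almost every $x$, we get $f_1=f_2$, a contradiction. ∎

*Proof of Theorem 4.* Number the variables and choose $k$ as in Lemma 2. We show by descent on $n\ge k$ that $\pi'_k\subseteq[n]$, and that $X_k$ given $X_{[n]\setminus\{k\}}$ has the form prescribed by the second model. In class (A), this means symmetric about $f'_k$ with a Gaussian part of size $s'_k$. In class (B), it means a scale mixture centered at $f'_k$.

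The claim holds for $n=N$. Suppose it holds for $n>k$, and condition on $X_{[n-1]\setminus\{k\}}$. Apply Theorem 1(b) or Lemma 4 to $(X_k,X_n)$ in both directions. The edge conditions give $k\notin\pi_n$ and $n\notin\pi'_k$. So $f'_k$ does not involve $x_n$, and in class (A) neither does $s'_k$. Averaging over $x_n$ therefore preserves the required form.

At $n=k$, we conclude that $k$ is a sink of both DAGs and that $f'_k=f_k$. Delete $k$ and use induction. All edges of both models are active, so the DAGs agree. ∎

## Appendix E. Convergence guarantee

*Proof of Theorem 5.* The set $\mathcal P$ is convex, because mixing preserves the conditions of Definition 1. It is also weakly compact. Indeed, the laws of $(S,E)$ are tight, $X$ is a fixed continuous function of $(S,E)$, and the bounds and independence conditions pass to weak limits. Each $\mathcal C_{K,k}$ is weakly closed, since tightness after adding the Gaussian noise implies tightness before adding it.

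Let $K$ be closed under taking parents, and let $P\in\mathcal P$. The marginal $P_K$ is the law of an FVM on the induced DAG. If $k$ is the last element of $K$ in the fixed order, then $P_K\in\mathcal C_{K,k}$. If $k$ has a child in $K$, then the edge to its earliest such child has no longer path and is therefore not affine. Lemma 3 then gives $P_K\notin\mathcal C_{K,k}$. By compactness, there is $\delta>0$ such that $d(P_K,\mathcal C_{K,k})\ge\delta$ for all $P\in\mathcal P$, all such $K$, and all $k$ with a child in $K$.

Let $\hat P_M$ be the empirical law of the first $M$ observations, and let $\bar P_M\in\mathcal P$ be the average of their conditional laws. The strong law for bounded martingale differences gives $\int h\,d(\hat P_M-\bar P_M)\to0$ almost surely. This holds simultaneously for a countable family of bounded continuous $h$ that determines weak convergence. Since $\mathcal P$ is compact, passing to subsequences shows that $d(\hat P_M,\bar P_M)\to0$.

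Once this distance is below $\delta/2$, the last element of $K$ scores below $\delta/2$, and every non-sink scores above $\delta/2$. So each step of Algorithm 1 removes a sink, and $K$ remains closed under taking parents. ∎

## Appendix F. Limitations

Hidden variables may change the scale of the noise, and in Theorem 4(A) its shape, but the noise must remain symmetric given the earlier variables. The list in Theorem 1(a) and the condition in Theorem 3 are exact. The conditions in Theorems 2 and 4 are only shown to be sufficient. We do not classify all reversible functions in the absence of floors, and the first example shows that this list is strictly longer. Theorem 5 gives neither a convergence rate nor a bound on running time, and we report no experiments.
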